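# Natural Policy Gradient Has Optimal Large Deviations Near the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of entropy-regularized natural policy gradient in a finite discounted Markov decision process. Each step uses a fresh batch from a generative model, batches grow, and the step size is the batch's share of all samples. We find the exact large deviation rate below an explicit level, which is positive when the temporal-difference errors at the optimum are non-degenerate. Below that level the rate function has a closed form, and no consistent learner, model-based or not, has a larger one. The result holds in every smooth non-redundant policy parametrization. In each of these, ordinary policy gradient with proportional step sizes misses the optimal rate for almost every model with at least two states. The level restriction disappears when transitions are known. Otherwise, a deterministic learner can remove it only by using nearly as much memory as a model.

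## 1. Introduction and related work.

A policy gradient method is usually run once, on random data, and the user keeps the policy that comes out. What matters is then the probability that this policy lies in a harmful set. Jongeneel, Kuhn and Li (2023) proposed to describe all such probabilities by a large deviation rate function, and to use it to compare policy parametrizations. They derived an upper bound for entropy-regularized softmax policy gradient. It needs a warm start, is conditional on a Polyak-Łojasiewicz constant staying positive, and contains a cubic remainder.

This leaves three questions. What is the exact rate of a policy gradient method? Could another algorithm do better with the same samples? Does the answer depend on the parametrization? We answer them for natural policy gradient (NPG) with a generative model, for deviations up to an explicit size. Two lines of work are closest: (i) *large deviations* of stochastic algorithms; and (ii) the *statistical efficiency* of NPG.

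(i) Bajović et al. (2023) gave an upper bound for stochastic gradient descent on strongly convex functions, and the exact rate for quadratics. Dupuis and Kushner (1989) and Hult et al. (2025) study paths of stochastic approximations, with rates given by action integrals. Armacki et al. (2026) treat gradient norms in non-convex problems, and van Parys (2026) finds the best worst-case exponent for convex Lipschitz problems. We ask for the best exponent in each instance and for each event. The benchmark for this is Bahadur's bound (Bahadur, 1960; Bahadur et al., 1980), which maximum likelihood attains in convex exponential families (Kester and Kallenberg, 1986).

(ii) NPG is due to Kakade (2001). Its regularized and sample-based forms were analysed by Cen et al. (2022), Cayci et al. (2021) and Lan (2023), and Barua and Khodadadian (2026) obtain nearly minimax sample complexity. These bounds hold up to constant or logarithmic factors. Policy iteration is Newton's method (Puterman and Brumelle, 1979), and NPG has a related interpretation (Müller and Montúfar, 2024). Stochastic Newton methods have optimal asymptotic covariance (Ruppert, 1985; Devraj and Meyn, 2017). A covariance, however, gives only the quadratic term of a rate function. We know of no earlier policy gradient method shown to attain Bahadur's bound.

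We use the following terminology. Let $X_K$ be computed from $t_K$ samples. We say that $(X_K)$ satisfies a *large deviation principle (LDP) with rate function $I$ up to level $\ell$* if, for every Borel set $\Theta$,

$$
-\inf_{\operatorname{int}\Theta}I\le\liminf_{K\to\infty}\frac{\log\mathbb P(X_K\in\Theta)}{t_K}\le\limsup_{K\to\infty}\frac{\log\mathbb P(X_K\in\Theta)}{t_K}\le-\min\Big\{\inf_{\operatorname{cl}\Theta}I,\ \ell\Big\}.\tag{1}
$$

For $\ell=\infty$ this is the usual LDP. For finite $\ell$ it is sharp for events with exponent below $\ell$, which are the events that take the most samples to rule out.

**Contributions.**

(i) NPG with fresh, growing batches satisfies (1) with a closed-form $I$ and an explicit $\ell$, from any initial policy and without conditioning (Theorem 6). The lower bound in (1) holds for every consistent learner. The level is positive under a variance condition, and infinite when transitions are known or deterministic.

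(ii) At a fixed positive temperature, NPG has the same rate in every smooth non-redundant parametrization, provided the first steps are small (Corollary 8). In any such parametrization, ordinary policy gradient with proportional step sizes fails to attain it for almost every model with at least two states (Theorem 9).

(iii) With $S$ states, $A$ actions and unknown transitions, a deterministic learner that always attains $\ell=\infty$ at a positive temperature needs $S^2(A-1)$ registers (Theorem 10). NPG can be run with $SA$.

Section 2 states the problem. Section 3 shows that NPG solves the Bellman equation of the *pooled* data, up to an error quadratic in the disagreement between batches. Section 4 shows that this disagreement is too unlikely to affect small deviations. Section 5 treats parametrizations and memory.

## 2. Problem statement.

**Markov decision process.** Fix $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support. A *model* $M=(r,P)$ consists of rewards $r\in[0,1]^{SA}$, which we maximize, and a row-stochastic matrix $P\in\mathbb R^{SA\times S}$. Models form a polytope $\mathcal M$, on which we use the norm

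$$
\|M-M'\|^2=\sum_{s,a}\max\Big\{|r(s,a)-r'(s,a)|,\ \tfrac12\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\Big\}^2 .
$$

For a policy $\pi$ and $q\in\mathbb R^{SA}$, write $(\pi q)(s)=\sum_a\pi(a|s)q(s,a)$. Let $H(\pi)(s)$ be the entropy of $\pi(\cdot|s)$.

**Entropy regularization.** For $\tau>0$ let $L_\tau(q)(s)=\tau\log\sum_ae^{q(s,a)/\tau}$ and $\pi_{q,\tau}(a|s)\propto e^{q(s,a)/\tau}$. Let $L_0(q)(s)=\max_aq(s,a)$. With $\pi=\pi_{q,\tau}$, we have the standard relations

$$
L_\tau(q)=\pi q+\tau H(\pi),\qquad 0\le L_\tau(q+x)-L_\tau(q)-\pi x\le\frac{\|x\|_\infty^2}{2\tau},\qquad |L_\tau-L_{\tau'}|\le|\tau-\tau'|\log A.\tag{2}
$$

The value functions $Q_M^{\pi,\tau}$ and $V_M^{\pi,\tau}$ solve $Q=r+\gamma PV$ and $V=\pi Q+\tau H(\pi)$.

Fix a target temperature $\tau\ge0$. The Bellman operator $T_Mq=r+\gamma PL_\tau(q)$ is affine in $M$ and a $\gamma$-contraction in $q$ for $\|\cdot\|_\infty$. Its fixed point is the optimal action-value function $q^\star_M$. For $\tau>0$ the optimal policy is $\pi^\star_M=\pi_{q^\star_M,\tau}$.

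**Samples.** An *environment* $\nu$ is the law of a random model $\xi=(R,p)\in\mathcal M$ whose components are independent across pairs $(s,a)$. Its mean $M_\nu$ is the true model, and we write $q^\star_\nu$ for $q^\star_{M_\nu}$. The learner observes independent copies of $\xi$, called samples.

With a generative model, the row $p(\cdot|s,a)$ is the point mass at a sampled next state. If a transition is known or deterministic, its row is constant. Let $\mathcal U$ be the set of pairs whose row is not almost surely constant.

**Natural policy gradient.** Iteration $k$ draws $n_k$ fresh samples with average $M_k=(r_k,P_k)$. Put $t_k=n_1+\dots+n_k$, $t_0=0$ and $\alpha_k=n_k/t_k$. Starting from any $q_0$, set

$$
\pi_{k-1}=\pi_{q_{k-1},\tau_{k-1}},\qquad \hat Q_k=Q_{M_k}^{\pi_{k-1},\tau_{k-1}},\qquad q_k=(1-\alpha_k)q_{k-1}+\alpha_k(\hat Q_k+w_k).\tag{3}
$$

Each batch serves to evaluate the current policy and is then discarded. The term $w_k$ allows for inexact evaluation and may depend on the data seen so far. For $\tau_k=\tau$ and $w_k=0$, the update is $\pi_k\propto\pi_{k-1}^{1-\alpha_k}e^{\alpha_k\hat Q_k/\tau}$. This is the NPG update of Cen et al. (2022) with learning rate $(1-\gamma)\alpha_k/\tau$.

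**Assumption 1 (Schedule).** The batch sizes $n_k$ and temperatures $\tau_k>0$ are deterministic, $\tau_k$ is non-increasing with limit $\tau$, and

$$
n_k\to\infty,\qquad \alpha_k/\tau_k\to0,\qquad(\tau_{k-1}-\tau_k)/\alpha_k\to0 .
$$

Moreover, $\|w_k\|_\infty$ is bounded by a deterministic sequence tending to zero.

For $\tau>0$ one may take $\tau_k=\tau$ and $n_k=\lceil\log(k+1)\rceil$, so that $\alpha_k\sim1/k$. For $\tau=0$ one may take $n_k=k$ and $\tau_k=\tau_0/\sqrt{k+1}$. Assumption 1 is in force throughout. We set

$$
B=\frac{1+\tau_0\log A}{1-\gamma},\qquad \mathcal Q=[0,1+\gamma B]^{SA},\qquad\kappa=\frac{1-\gamma}{90B}.
$$

At temperatures up to $\tau_0$, every action-value function lies in $\mathcal Q$, and $L$ maps $\mathcal Q$ into $[0,B]^S$. Note that $1+\gamma B\le B$.

**The rate function.** The *temporal-difference (TD) error* of a sample at $q$ is $\delta(q)=T_\xi q-q$. With a generative model, $\delta_{sa}(q)=R(s,a)+\gamma L_\tau(q)(s')-q(s,a)$, where $s'$ is the sampled next state. Define $\Lambda(\lambda;q)=\log\mathbb E_\nu e^{\langle\lambda,\delta(q)\rangle}$ and

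$$
I(q)=\sup_{\lambda\in\mathbb R^{SA}}-\Lambda(\lambda;q)=-\sum_{s,a}\log\inf_{u\in\mathbb R}\mathbb E_\nu\,e^{u\,\delta_{sa}(q)}.\tag{4}
$$

Thus $I$ is a sum of scalar Chernoff exponents. The level is

$$
\ell=\frac{\kappa^2\sigma^2}{9},\qquad\text{where }\ \sigma^2=\min_{(s,a)\in\mathcal U}\operatorname{Var}_\nu\delta_{sa}(q^\star_\nu),\tag{5}
$$

with $\ell=\infty$ if $\mathcal U$ is empty.

## 3. Preliminaries.

We first show that no consistent learner can improve on $I$. Part (b) below is Bahadur's argument. It uses a consequence of the data processing inequality: for any laws $\mathbb P',\mathbb P$ and any event $E$,

$$
\mathbb P'(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2.\tag{6}
$$

**Lemma 1 (Statistical limit).**

*(a) We have $I(q)=\inf\{\mathrm{KL}(\nu'\|\nu):\nu'\text{ an environment},\ q^\star_{\nu'}=q\}$, and the infimum is attained when finite.*

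*(b) Let $f$ be a map from $\mathbb R^{SA}$ to a Euclidean space. Let $X_K$ be any estimator based on $t_K$ samples that converges in probability to $f(q^\star_{\nu'})$ under every environment $\nu'\ll\nu$. Then, for every open set $G$,*

$$
\liminf_{K\to\infty}t_K^{-1}\log\mathbb P_\nu(X_K\in G)\ge-\inf\{I(q):f(q)\in G\}.
$$

**Proof.** (a) The condition $q^\star_{\nu'}=q$ means $\mathbb E_{\nu'}\delta(q)=0$. Under it, the Donsker-Varadhan inequality gives $\mathrm{KL}(\nu'\|\nu)\ge-\Lambda(\lambda;q)$ for every $\lambda$.

Conversely, let $I(q)<\infty$ and consider one pair. If $\delta_{sa}(q)$ takes both signs, the infimum over $u$ in (4) is attained, and we tilt the law of this pair by $e^{u\delta_{sa}(q)}$. Otherwise the infimum equals $\mathbb P(\delta_{sa}(q)=0)>0$, and we condition on that event. In both cases the new TD error has mean zero, and the relative entropy is the corresponding term of (4). Take the product over all pairs.

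(b) For $f(q)\in G$ with $I(q)<\infty$, take $\nu'$ from (a). Then $\mathbb P_{\nu'}(X_K\in G)\to1$, and the samples have relative entropy $t_KI(q)$. Apply (6). ∎

By (4), $I$ is lower semicontinuous. By Lemma 1, it is infinite outside $\mathcal Q$ and vanishes only at $q^\star_\nu$.

For any sequence $(x_k)$, write $\bar x_k=t_k^{-1}\sum_{j\le k}n_jx_j$. In particular, $\bar M_k=(\bar r_k,\bar P_k)$ is the average of all samples so far. For real sequences, put $|x|_K^2=t_K^{-1}\sum_{k\le K}n_kx_k^2$.

**Lemma 2 (Two inequalities).**

*(a) (Hardy) Every real sequence satisfies $|\bar x|_K\le2|x|_K$.*

*(b) In every environment, $\mathbb E_\nu\exp(n_k\|M_k-M_\nu\|^2)\le(2^S+3)^{SA}$.*

**Proof.** (a) Put $\bar x_0=0$. From $n_kx_k=t_k\bar x_k-t_{k-1}\bar x_{k-1}$ we get

$$
2n_kx_k\bar x_k-n_k\bar x_k^2\ge t_k\bar x_k^2-t_{k-1}\bar x_{k-1}^2 .
$$

Sum over $k$ and apply the Cauchy-Schwarz inequality.

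(b) Let $D^2$ be the contribution of one pair to $\|M_k-M_\nu\|^2$. Consider the $2^S+2$ variables $R$, $1-R$ and $p(E)$, where $E$ ranges over sets of states. All lie in $[0,1]$. If $D>x$, the batch average of one of them exceeds its mean by more than $x$. Hoeffding's inequality gives $\mathbb P(n_kD^2>y)\le(2^S+2)e^{-2y}$, so $\mathbb Ee^{n_kD^2}\le2^S+3$. The pairs are independent. ∎

The next lemma is the main estimate, and it is deterministic. In it, $o(1)$ denotes a quantity bounded by a null sequence that does not depend on the data. Running averages and $|\cdot|_K$-norms of such quantities are again $o(1)$.

**Lemma 3 (NPG tracks the pooled model).** *For every sequence of batches and every $M^\circ\in\mathcal M$,*

$$
\kappa\,\big\|T_{\bar M_K}q_K-q_K\big\|_2\le\frac1{t_K}\sum_{k\le K}n_k\|M_k-M^\circ\|^2+o(1).\tag{7}
$$

*At each pair whose transition row is the same in all batches, the corresponding entry of $T_{\bar M_K}q_K-q_K$ is $o(1)$. Also, $\operatorname{dist}(q_K,\mathcal Q)=o(1)$.*

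**Proof.** Step 1 identifies the update as a Newton step. Step 2 derives a recursion in which the first-order terms cancel. Step 3 bounds what remains.

*Step 0, bounds.* By (3), $q_k$ is the running average of $\hat Q_j+w_j$. Hence $\operatorname{dist}(q_k,\mathcal Q)=o(1)$. Put $v_k=\hat Q_k-q_{k-1}$ and $V_k=L_{\tau_k}(q_k)$. Then $\|v_k\|_\infty\le B+o(1)$, and $V_k$ is within $o(1)$ of $[0,B]^S$.

*Step 1, Newton identity.* By the first relation in (2), the equation defining $\hat Q_k$ reads $\hat Q_k=r_k+\gamma P_k(\pi_{k-1}v_k+V_{k-1})$. Equivalently,

$$
(\mathrm{Id}-\gamma P_k\pi_{k-1})\,v_k=r_k+\gamma P_kV_{k-1}-q_{k-1}.\tag{8}
$$

We have $q_k-q_{k-1}=\alpha_k(v_k+w_k)$. The other two relations in (2), together with Assumption 1, give

$$
V_k-V_{k-1}=\alpha_k\big(\pi_{k-1}v_k+o(1)\big).\tag{9}
$$

*Step 2, cancellation.* Let $b_k=\bar r_k+\gamma\bar P_kV_k-q_k$ and $b_0=0$. Since $\tau_k\to\tau$, we have $b_k=T_{\bar M_k}q_k-q_k+o(1)$. Expanding the averages,

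$$
t_kb_k-t_{k-1}b_{k-1}=n_k(r_k+\gamma P_kV_{k-1}-q_{k-1})+\gamma t_k\bar P_k(V_k-V_{k-1})-t_k(q_k-q_{k-1}).
$$

Insert (8) and (9), and use $t_k\alpha_k=n_k$. The right side becomes $n_k(x_k+o(1))$, where

$$
x_k=\gamma(\bar P_k-P_k)\pi_{k-1}v_k .
$$

Therefore $b_k=\bar x_k+o(1)$. If a transition row is the same in all batches, the corresponding entry of $x_k$ vanishes. This proves the second claim.

*Step 3, quadratic bound.* Let $\varepsilon_k=\|M_k-\bar M_k\|$, which is at most $\sqrt{SA}$. Then

$$
\|x_k\|_2\le2\varepsilon_k\|v_k\|_\infty,\tag{10}
$$

and Step 0 gives the crude bound $\|b_k\|_2\le2B\bar\varepsilon_k+o(1)$.

We use this to improve the bound on $v_k$. Since $\alpha_k\to0$, the right side of (8) equals

$$
(r_k-\bar r_k)+\gamma(P_k-\bar P_k)V_{k-1}+b_k+o(1).
$$

The matrix $P_k\pi_{k-1}$ is stochastic, so

$$
(1-\gamma)\|v_k\|_\infty\le B\varepsilon_k+2B\bar\varepsilon_k+o(1).
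$$

By Lemma 2(a), the sequence $(\|v_k\|_\infty)$ has $|\cdot|_K$-norm at most $5B|\varepsilon|_K/(1-\gamma)+o(1)$. Now (10) and the Cauchy-Schwarz inequality give

$$
\|b_K\|_2\le\frac{10B}{1-\gamma}\,|\varepsilon|_K^2+o(1).
$$

Finally, let $e_k=\|M_k-M^\circ\|$. Then $\varepsilon_k\le e_k+\bar e_k$, so $|\varepsilon|_K\le3|e|_K$ by Lemma 2(a). This proves (7). ∎

## 4. Large deviations.

Let $\lambda_{\mathcal U}$ denote the entries of $\lambda$ indexed by $\mathcal U$. Restricting the supremum in (4) gives

$$
W(q)=\sup\{-\Lambda(\lambda;q):\ \|\lambda_{\mathcal U}\|_2\le\kappa\}\le I(q).
$$

The function $W$ is lower semicontinuous. It is positive for $q\ne q^\star_\nu$, because then $\nabla_\lambda\Lambda(0;q)=T_{M_\nu}q-q\ne0$.

**Theorem 4 (Global upper bound).** *Under Assumption 1, for every environment $\nu$ and every closed $F\subseteq\mathbb R^{SA}$,*

$$
\limsup_{K\to\infty}t_K^{-1}\log\mathbb P_\nu(q_K\in F)\le-\inf_{F\cap\mathcal Q}W.
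$$

*In particular, $\mathbb P_\nu(q_K\in F)$ decays exponentially whenever $q^\star_\nu\notin F$.*

**Proof.** *Step 1, tilting.* Fix $q$ and $\lambda$ with $\|\lambda_{\mathcal U}\|_2\le\kappa$. Define $\nu^\circ$ by

$$
\frac{\mathrm d\nu^\circ}{\mathrm d\nu}=\exp\big(\langle\lambda,\delta(q)\rangle-\Lambda(\lambda;q)\big).
$$

The density factorizes over pairs, so $\nu^\circ$ is an environment. Let $M^\circ$ be its mean. Since $T_M$ is affine in $M$, the likelihood ratio of the first $t_K$ samples is

$$
\frac{\mathrm d\mathbb P_\nu}{\mathrm d\mathbb P_{\nu^\circ}}=\exp\Big(t_K\Lambda(\lambda;q)-t_K\langle\lambda,T_{\bar M_K}q-q\rangle\Big).
$$

*Step 2, small balls.* Let $E$ be the event $\|q_K-q\|_\infty<\zeta$. We apply Lemma 3, using (7) for the entries in $\mathcal U$ and its second claim for the others. Almost surely on $E$,

$$
|\langle\lambda,T_{\bar M_K}q-q\rangle|\le2\zeta\|\lambda\|_1+\frac1{t_K}\sum_{k\le K}n_k\|M_k-M^\circ\|^2+o(1).
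$$

Under $\nu^\circ$ the batches are independent with mean $M^\circ$. Lemma 2(b) therefore gives

$$
\mathbb P_\nu(E)\le\exp\Big(t_K\big[\Lambda(\lambda;q)+2\zeta\|\lambda\|_1+o(1)\big]\Big)\,(2^S+3)^{SAK}.
$$

The last factor is $e^{o(t_K)}$, because $n_k\to\infty$ implies $K/t_K\to0$.

*Step 3, covering.* Let $c<\inf_{F\cap\mathcal Q}W$. By Step 2, each point of $F\cap\mathcal Q$ lies in an open ball whose probability is eventually at most $e^{-ct_K}$. Finitely many of these balls cover the compact set $F\cap\mathcal Q$. Since $F$ is closed and $\operatorname{dist}(q_K,\mathcal Q)=o(1)$, for large $K$ they also cover every possible value of $q_K$ in $F$. A union bound concludes. ∎

It remains to show that the restriction on $\lambda$ is inactive below the level $\ell$.

**Lemma 5 (The two rates agree).** *Let $q\in\mathcal Q$ satisfy $W(q)<\ell$. Then $W(q)=I(q)$. Moreover, $\delta_{sa}(q)$ takes both signs with positive probability for every $(s,a)\in\mathcal U$.*

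**Proof.** The claim is immediate if $\mathcal U$ is empty. Otherwise $\sigma>0$, since $W\ge0$. Each TD error at a point of $\mathcal Q$ ranges over an interval of length at most $B$, so $\sigma\le B$.

*Step 1, $q$ is near the optimum.* Suppose that $\|q-q^\star_\nu\|_\infty>\sigma/2$. By contraction, some pair has

$$
|\mathbb E\,\delta_{sa}(q)|\ge(1-\gamma)\sigma/2=45\kappa B\sigma .
$$

Let $\lambda$ be supported on this pair, with modulus $\kappa\sigma/B\le\kappa$ and sign opposite to the mean. Hoeffding's lemma gives $W(q)\ge45\kappa^2\sigma^2-\kappa^2\sigma^2/8>\ell$, a contradiction. Hence $\|q-q^\star_\nu\|_\infty\le\sigma/2$. Since $L_\tau$ is $1$-Lipschitz, $\delta_{sa}(q)$ has standard deviation at least $\sigma/2$ for every $(s,a)\in\mathcal U$.

*Step 2, the maximizer is interior.* Let $\lambda$ maximize $-\Lambda(\cdot\,;q)$ among vectors supported on $\mathcal U$ with $\|\lambda\|_2\le\kappa$. Suppose that $\|\lambda\|_2=\kappa$, and put $h(u)=-\Lambda(u\lambda;q)$. Then $h(0)=0$ and $h'(1)\ge0$.

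For $u\in[0,1]$, tilting by $u\lambda$ gives each pair a density at least $e^{-\kappa B}$. It thus reduces variances by at most this factor, and

$$
-h''(u)=\sum_{(s,a)\in\mathcal U}\lambda_{sa}^2\operatorname{Var}_{u\lambda}\delta_{sa}(q)\ge e^{-\kappa B}\kappa^2\sigma^2/4 .
$$

As $\kappa B\le1/90$, Taylor's formula at $u=1$ gives $W(q)\ge h(1)\ge e^{-1/90}\kappa^2\sigma^2/8\ge\ell$, again a contradiction.

So $\lambda$ is interior. By concavity it maximizes the terms of (4) indexed by $\mathcal U$ without constraint. The other terms are unconstrained already, hence $W(q)=I(q)$. Under the tilt by $\lambda$, each TD error in $\mathcal U$ has mean zero and positive variance, so it takes both signs. ∎

We can now state the main result. For $\tau>0$, define the rate of a policy by

$$
I^\Pi(\pi)=\inf\{I(q):\pi_{q,\tau}=\pi\}.
$$

Since $\mathcal Q$ is compact, $I^\Pi$ is lower semicontinuous and vanishes only at the optimal policy.

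**Theorem 6 (Exact and optimal LDP).** *Let Assumption 1 hold, and fix any environment $\nu$ and any $q_0$. Let $I$ and $\ell$ be given by (4) and (5).*

*(a) The iterates $(q_K)$ satisfy an LDP with rate function $I$ up to level $\ell$.*

*(b) If $\tau>0$, the policies $(\pi_{q_K,\tau})$ satisfy an LDP with rate function $I^\Pi$ up to level $\ell$.*

*(c) The lower bounds in (a) and (b) hold for every estimator of the optimal action-value function, respectively the optimal policy, that is consistent in all environments $\nu'\ll\nu$.*

**Proof.** Lemma 5 gives $W\ge\min\{I,\ell\}$ on $\mathcal Q$, so Theorem 4 yields the upper bound in (a). Theorem 4 also shows that $q_K$ is consistent in every environment. Lemma 1(b) then gives the lower bound in (a), as well as (c). Part (b) follows by taking preimages under the continuous map $q\mapsto\pi_{q,\tau}$. ∎

The level $\ell$ depends on the environment only through $\sigma$. It contains no factor of $S$, $1/\tau$ or the smallest action probability. We have not optimized its numerical constant.

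## 5. Ramifications

**Harmful events.** For regular sets, the two sides of (1) coincide.

**Corollary 7 (Exact exponents).** *In the setting of Theorem 6, suppose that every pair belongs to $\mathcal U$ and that $\sigma>0$. If a Borel set $\Theta$ satisfies $\Theta\subseteq\operatorname{cl}\operatorname{int}\Theta$ and $\inf_\Theta I<\ell$, then*

$$
\mathbb P_\nu(q_K\in\Theta)=\exp\big(-t_K\inf\nolimits_\Theta I+o(t_K)\big),
$$

*and no consistent estimator has a larger exponent.*

**Proof.** Let $I(q)<\ell$. By Lemma 5, all TD errors at $q$ take both signs. The infima in (4) are then attained in one compact interval throughout a neighbourhood of $q$, so $I$ is continuous at $q$. Hence $I$ has the same infimum over $\operatorname{int}\Theta$ and $\operatorname{cl}\Theta$. ∎

For $\tau>0$, this covers the event that the policy is more than $\epsilon$-suboptimal, for all sufficiently small $\epsilon$. Indeed, that event is open and $I$ is continuous at $q^\star_\nu$. For $\tau=0$, it covers the event that some action greedy for $q_K$ is suboptimal, whenever the infimum of $I$ over that event is below $\ell$.

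**Other parametrizations.** From now on $\tau_k=\tau>0$. Jongeneel et al. (2023) use the contraction principle to transfer rates to images of the softmax iterates. Running an algorithm in new coordinates generally produces different iterates, and we now treat that case. Such changes of coordinates are studied by Mei et al. (2020b) and Labbi et al. (2026).

A *parametrization* is a $C^2$ diffeomorphism $\theta\mapsto\pi_\theta$ from an open set $O\subseteq\mathbb R^{S(A-1)}$ onto the strictly positive policies. Examples are the direct parametrization, the softmax with logits summing to zero at each state, and the escort transform with positive parameters of which one per state is fixed.

Let $g(\theta,M)=\nabla_\theta\langle\rho,V_M^{\pi_\theta,\tau}\rangle$. Let $d_M^\pi$ be the discounted state distribution, $F_s(\theta)$ the Fisher matrix of $\pi_\theta(\cdot|s)$, and $F(\theta,M)=\sum_sd_M^{\pi_\theta}(s)F_s(\theta)$. For an offset $t^\circ\ge0$, put $\alpha_k'=n_k/(t_k+t^\circ)$. The natural and ordinary updates are

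$$
\theta_k=\theta_{k-1}+\frac{1-\gamma}{\tau}\,\alpha_k'\,F(\theta_{k-1},M_k)^{-1}g(\theta_{k-1},M_k),\tag{11}
$$

$$
\theta_k=\theta_{k-1}+\eta\,\alpha_k'\,g(\theta_{k-1},M_k).\tag{12}
$$

A step that would leave $O$ is skipped.

**Corollary 8 (NPG in every parametrization).** *Fix a parametrization, $\theta_0\in O$ and batch sizes as in Assumption 1. For all sufficiently large $t^\circ$ and every environment, the policies generated by (11) satisfy an LDP with rate function $I^\Pi$ up to level $\ell$.*

**Proof.** Write $\pi=\pi_\theta$ and $Q=Q_M^{\pi,\tau}$. The policy gradient theorem states that

$$
(1-\gamma)\,g=\sum_sd_M^\pi(s)\,\mathbb E_{a\sim\pi(\cdot|s)}\big[(Q-\tau\log\pi)\nabla_\theta\log\pi\big].
$$

Compare this with the definition of $F$. The derivative of $\tau\log\pi_\theta$ along $\frac{1-\gamma}\tau F^{-1}g$ equals $Q-\tau\log\pi$, up to a constant for each state.

Put $q_0=\tau\log\pi_{\theta_0}$. Let $\mathcal Q^+$ be a compact box containing $q_0$ and the unit sup-norm neighbourhood of $\mathcal Q$. The corresponding parameters form a compact subset of $O$. Suppose that $\pi_{\theta_{k-1}}=\pi_{q_{k-1},\tau}$ with $q_{k-1}\in\mathcal Q^+$. If $\alpha_k'$ is small, the step stays in $O$, and Taylor's formula gives $\pi_{\theta_k}=\pi_{q_k,\tau}$ with

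$$
q_k=(1-\alpha_k')q_{k-1}+\alpha_k'(\hat Q_k+w_k'),\qquad\|w_k'\|_\infty\le c\,\alpha_k'.
$$

Here $c$ does not depend on the data. Since $\sup_k\alpha_k'\to0$ as $t^\circ\to\infty$, a large offset keeps $q_k$ in $\mathcal Q^+$ by induction. Finally $\alpha_k'/\alpha_k\to1$, so this recursion has the form (3) with $w_k=o(1)$. Apply Theorem 6. ∎

For the ordinary update the conclusion fails. Let $\nu_M$ be the environment with mean $M$ in which Bernoulli rewards and next states are sampled independently. For $M$ in the interior of $\mathcal M$ we have $\ell>0$, so (11) is optimal up to a positive level. The next proof adapts the classical calculation of the optimal gain in stochastic approximation.

**Theorem 9 (Ordinary policy gradient is not optimal).** *Let $S\ge2$ and fix a parametrization. For Lebesgue-almost every $M\in\mathcal M$, the following holds under $\nu_M$. For any $\eta>0$, $t^\circ$, $\theta_0$ and batch sizes as in Assumption 1, the policies generated by (12) do not satisfy the upper bound in (1) with rate function $I^\Pi$ at any positive level.*

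**Proof.** Suppose that the bound holds at an interior model $M$, for some positive level. Then $\theta_k$ converges in probability to the optimal parameter $\theta^\star$.

*Step 1, linearization.* Choose linear coordinates on models in which $\mathrm{KL}(\nu_{M+z}\|\nu_M)=\frac12|z|^2+o(|z|^2)$. Let $J$ be the derivative at $M$ of the optimal parameter with respect to the model. It is onto, because every $q$ near $q^\star_M$ is optimal for the rewards $q-\gamma PL_\tau(q)$. Put $\Sigma=JJ^\top$.

The suboptimality of $\pi$ equals $\frac\tau{1-\gamma}\sum_sd_M^\pi(s)\,\mathrm{KL}(\pi(\cdot|s)\|\pi_M^\star(\cdot|s))$ (Mei et al., 2020a). Its Hessian at $\theta^\star$ is therefore $\frac\tau{1-\gamma}F(\theta^\star,M)$. Since $g$ vanishes at the optimal parameter of every model,

$$
\eta\,g(\theta^\star+x,M+z)=-C(x-Jz)+o(|x|+|z|),\qquad C=\frac{\eta\tau}{1-\gamma}F(\theta^\star,M)\succ0.
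$$

*Step 2, a time-varying tilt.* Let $z(\cdot)$ be a step function on $(0,1]$ that vanishes on some $(0,\beta]$, and let $\epsilon$ be small. For horizon $K$, draw batch $k$ from the environment with mean $M+\epsilon z(t_k/t_K)$.

The iterate at sample time $\beta t_K$ still tends to $\theta^\star$. After that time, the steps $\alpha_k'$ tend to zero and have bounded sum, while $\mathbb E\|M_k-\mathbb EM_k\|\to0$ uniformly. Grönwall's inequality shows that $\theta_K$ converges in probability to $\theta_\epsilon(1)$, where

$$
u\,\dot\theta_\epsilon(u)=\eta\,g\big(\theta_\epsilon(u),M+\epsilon z(u)\big),\qquad\theta_\epsilon(\beta)=\theta^\star.
$$

By Step 1, $\theta_\epsilon(1)=\theta^\star+\epsilon x+o(\epsilon)$, with

$$
x=\int_0^1G(u)Jz(u)\,\mathrm du,\qquad G(u)=Cu^{C-\mathrm{Id}}.
$$

The limiting relative entropy per sample is $\frac{\epsilon^2}2\int|z|^2+o(\epsilon^2)$. Apply (6) and the assumed upper bound to shrinking closed balls around $\pi_{\theta_\epsilon(1)}$. For small $\epsilon$, this shows that $I^\Pi(\pi_{\theta_\epsilon(1)})$ is at most that relative entropy.

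By Lemma 1(a), this rate is attained by an environment with some mean $M+z'$. As $\nu_M$ is a product law, the rate is at least $\mathrm{KL}(\nu_{M+z'}\|\nu_M)$. Hence $|z'|=O(\epsilon)$ and $Jz'=\epsilon x+o(\epsilon)$. Letting $\epsilon\to0$ yields

$$
x^\top\Sigma^{-1}x\le\int_0^1|z(u)|^2\,\mathrm du.\tag{13}
$$

*Step 3, the gain is forced.* Let $\Gamma_\beta=\int_\beta^1G\Sigma G^\top\mathrm du$. By approximation, (13) applies to $z(u)=J^\top G(u)^\top y\,\mathbf 1_{u>\beta}$ for any vector $y$. This gives $\Gamma_\beta\Sigma^{-1}\Gamma_\beta\preceq\Gamma_\beta$, that is, $\Gamma_\beta\preceq\Sigma$. Let $\beta\to0$. Since $\int_0^1G\,\mathrm du=\mathrm{Id}$,

$$
\int_0^1(G-\mathrm{Id})\Sigma(G-\mathrm{Id})^\top\mathrm du=\Gamma_0-\Sigma\preceq0.
$$

Hence $G\equiv\mathrm{Id}$ and $C=\mathrm{Id}$. So $F(\theta^\star,M)$ is a multiple of the identity.

*Step 4, this is exceptional.* Use $(q^\star_M,P)$ as smooth coordinates for $M$, and fix $q^\star_M$. This fixes $\theta^\star$ and $\pi=\pi^\star_M$. The matrices $F_s(\theta^\star)$ are linearly independent, since they occupy different blocks in policy coordinates. So at most one probability vector $d$ makes $\sum_sd(s)F_s(\theta^\star)$ a multiple of the identity.

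For $S\ge2$, the map $P\mapsto d_M^\pi(1)$ is a non-constant rational function, so its level sets are null. By Fubini's theorem, the conclusion of Step 3 holds only on a null set of models. ∎

**Why a level is needed.** Following Strehl et al. (2006), we distinguish model-free from model-based methods by their memory. A *learner with $m$ registers* is, for each horizon $t$, a deterministic procedure that reads $t$ samples in order and outputs a policy. Between samples it is in one of at most $t^{m+o(1)}$ states. Its updates are otherwise arbitrary and may depend on time.

Consider rewards in $\{0,1\}$ and sampled transitions. Storing the pooled model takes $S^2A$ registers. Recursion (3) takes $SA$: choose $n_k=\lceil\log(k+1)\rceil$ and round $q_k$ to multiples of $1/(k\log(k+1))$. The rounding is absorbed in $w_k$, and the counts of the current batch take only $t^{o(1)}$ values.

We use the following result of Wang (2024, Theorem 1.4). For fixed $d\ge1$, consider a deterministic read-once branching program that, on every word of length $n$ over $d+1$ letters, outputs each letter count to within $n/(3d)$. Then some layer of the program has $\Omega(n^d)$ states.

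**Theorem 10 (Optimality at all levels needs a model).** *Let $\tau>0$. Suppose that a learner with $m$ registers satisfies the upper bound in (1), along all horizons $t$, with rate function $I^\Pi$ and $\ell=\infty$. Suppose that it does so in every environment with $\{0,1\}$ rewards and sampled transitions. Then $m\ge S^2(A-1)$.*

**Proof.** Let $\mathcal M_0$ be the face of $\mathcal M$ on which action 1 is a self-loop with reward zero. It has dimension $d=S^2(A-1)$, and its vertices form a set $\Xi$ of possible samples.

On $\mathcal M_0$ we have $\tau\log\pi^\star_M(1|s)=-(1-\gamma)L_\tau(q^\star_M)(s)$, so the optimal policy determines $q^\star_M$. The equation $T_Mq=q$ is affine in $M$. Hence each set $\mathcal F(\pi)=\{M\in\mathcal M_0:\pi^\star_M=\pi\}$ is compact and convex, possibly empty.

*Step 1, the output is forced.* Consider words over $\Xi$, of lengths $t\to\infty$, whose averages tend to $\bar M$ and on which the outputs tend to $\pi$. We claim that $\bar M\in\mathcal F(\pi)$.

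If not, there is an affine function $\phi$ with $\phi\ge\phi(\bar M)+1$ on $\mathcal F(\pi)$. Take $\beta>\log|\Xi|$, and let $\nu(\xi)=e^{-\beta\phi(\xi)}/Z$ on $\Xi$. This is a product law, hence an environment. With $c=\beta\phi(\bar M)+\log Z$, our words have probability $e^{-t(c+o(1))}$.

Every $\nu'\ll\nu$ with mean in $\mathcal F(\pi)$ has $\mathrm{KL}(\nu'\|\nu)\ge c+\beta-\log|\Xi|$. So $I^\Pi(\pi)>c$ by Lemma 1(a). This contradicts the upper bound on a small closed ball around $\pi$.

*Step 2, two histories merge.* Suppose that $m<d$, and take $d+1$ affinely independent vertices as letters. By Wang's theorem, for large $t$ two words of length $n=\lfloor t/2\rfloor$ reach the same memory state although some letter count differs by more than $n/(3d)$. By affine independence, their averages tend along a subsequence to distinct models $M'=(r',P')$ and $M''=(r'',P'')$.

*Step 3, a continuation separates them.* Let $N\in\mathcal M_0$. Append to both words a common word whose average tends to $N$. The outputs coincide, and they converge along a further subsequence. By Step 1, the models $(M'+N)/2$ and $(M''+N)/2$ have the same optimal policy $\pi$, hence the same optimal $q$. Subtracting their Bellman equations gives

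$$
r'-r''+\gamma(P'-P'')V=0,\qquad V=L_\tau(q).\tag{14}
$$

Take $N$ in the relative interior of $\mathcal M_0$, and add $y(s)$ to its rewards at all pairs $(s,a)$ with $a\ge2$. The derivative of $V$ with respect to $y$ is

$$
\tfrac12(\mathrm{Id}-\gamma\pi P)^{-1}\operatorname{diag}\big(1-\pi(1|\cdot)\big),
$$

where $P$ is the kernel of $(M'+N)/2$. This matrix is invertible, so (14) holds for an open set of vectors $V$. Therefore $M'=M''$, a contradiction. ∎

For $S\ge3$ we have $SA<S^2(A-1)$. The level in Theorem 6 therefore cannot be taken infinite in general, and no other deterministic learner with the memory of NPG can achieve that.

Three questions remain open. We do not know the largest valid level, or the exact rate of NPG above it. Our proof needs growing batches, and it does not cover single-rollout estimators such as those of Ding et al. (2021). It also uses that the sampling law does not depend on the policy, so the best rate under on-policy sampling is still to be determined.
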